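# Grid Orientation and the Multi-Rank of Spatio-Temporal Hawkes Kernels: A Sharp Uncertainty Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the multi-rank of a discretized Hawkes kernel can be on two grids that differ by a rotation. Sums of isotropic Gaussians with polynomial coefficients have bounded rank on all grids. For every other Fourier slice, we prove that the limiting ranks $r$ and $s$ on two grids at angle $\alpha$ satisfy $rs\ge M(\alpha)$. Here $M(\alpha)$ is infinite unless $\tan\alpha$ is a totally real algebraic number, in which case it is the leading coefficient of the integer minimal polynomial of $\cos^2\alpha$. Whenever the bound is finite, a positive kernel attains it. When $\cos^2\alpha$ is a fraction with prime denominator $q$, we obtain the entire trade-off, which is $r+s\ge q+1$.

## 1 Introduction

Spatio-temporal Hawkes processes describe events, such as earthquakes and burglaries, that make further events nearby more likely. Their main unknown is the triggering kernel. Sheen, Zhu and Xie [17] sample this kernel on a rectangular grid and estimate the resulting tensor under the assumption that its multi-rank is low.

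This assumption has an unusual feature. The rows and columns of a slice are indexed by east–west and north–south displacement, so the rank depends on the axes of the map. The example that motivates the assumption in [17] is an isotropic Gaussian, whose rank is one for every choice of axes. We ask whether other kernels can have low multi-rank on two differently oriented grids, and how low it can be.

Earlier results concern rank one in at least one of the two coordinate systems. A density that factorizes in both is Gaussian, by the theorems of Kac, Bernstein, Darmois and Skitovich [12]; see [15] for a complex-valued version. At $45^\circ$, rank one in one system and rank $r$ in the other gives the equation
$$f(x+y)g(x-y)=\sum_{j=1}^r\varphi_j(x)\psi_j(y).$$
It was studied by Rochberg and Rubel [14], Bonk [2] and Bykovskii [4], and theta functions solve it with $r=2$. Illarionov treated $r=3$ and a periodic case of $r=4$ [10, 11]. In quantum optics, Wang and Jiang [21] analyzed the entanglement of rotated lattice states when $\cos^2\alpha$ is rational.

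The purpose of this paper is to give the optimal bound at every angle, with both ranks arbitrary. Our two inequalities contain the uncertainty principles of Donoho and Stark [5] and of Tao [18] for the finite Fourier transform, with ranks in place of support sizes.

Section 2 sets up the model and Section 3 states the results. Section 4 constructs the extremal kernels, Section 5 gives examples, and Section 6 concludes. The lower bounds are proved in the Appendix.

## 2 Model

### 2.1 Discrete Hawkes processes on a rotated grid

In the model of [17], the bin counts $Z_{ijk}$ are conditionally Poisson with intensity
$$\lambda_{ijk}=\mu_{ij}+\sum_{k'=k-p}^{k-1}\sum_{i'=1}^{n_1}\sum_{j'=1}^{n_2}\mathcal G_{i-i'+n_1,\,j-j'+n_2,\,k-k'}Z_{i'j'k'} .$$
The tensor $\mathcal G$ samples a kernel $g(x,y,t)$. We assume that each $g(\cdot,\cdot,t)$ is continuous and square integrable.

A grid at angle $\alpha$ uses the coordinates
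$$u=x\cos\alpha+y\sin\alpha,\qquad v=-x\sin\alpha+y\cos\alpha .$$
On this grid, $\mathcal G_{ijk}$ is the value of $g$ at $u=(i-n_1)\Delta_x$, $v=(j-n_2)\Delta_y$, $t=k\Delta_t$.

### 2.2 Multi-rank

The multi-rank [13] lists the ranks of the frontal slices after a Fourier transform in $k$. The $l$th transformed slice samples the function
$$F_l(x,y)=\sum_{k=1}^p g(x,y,k\Delta_t)\,e^{-2\pi i(k-1)(l-1)/p}.$$
Let $\operatorname{rk}_\alpha F\in\{0,1,\dots,\infty\}$ be the least number of terms in a representation $F=\sum_j c_j(u)d_j(v)$. This is the supremum of the ranks of the finite matrices sampled from $F$ in these coordinates.

By continuity, the $l$th entry of the multi-rank tends to $\operatorname{rk}_\alpha F_l$ as the mesh shrinks and the window grows. The limiting sum of the multi-rank is $\gamma(\alpha)=\sum_l\operatorname{rk}_\alpha F_l$.

### 2.3 Problem formulation

**Definition 1.** A *Gaussian polynomial* is a finite sum of functions $P(x,y)e^{-a(x^2+y^2)+bx+cy}$, where $P$ is a polynomial and $a,b,c\in\mathbb C$.

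The rank of a Gaussian polynomial is bounded uniformly in the angle. We fix $\alpha\in(0,\pi/2)$ and ask how small
$$r=\operatorname{rk}_0F,\qquad s=\operatorname{rk}_\alpha F$$
can be for any other $F$.

## 3 Theoretical guarantee

Throughout, $\tau=\cos^2\alpha$ and $\mathbb K=\mathbb Q(\tau)$.

**Definition 2.** If $\tau$ is algebraic and all its conjugates lie in $(0,1)$, let $M(\alpha)>0$ be the leading coefficient of its primitive minimal polynomial over $\mathbb Z$. Otherwise let $M(\alpha)=\infty$.

Since $\tau=1/(1+\tan^2\alpha)$, the value is finite exactly when $\tan\alpha$ is algebraic with only real conjugates. For rational $\tau$, it is the reduced denominator.

**Theorem 1 (Product bound).** *Let $F\in L^2(\mathbb R^2)$ be continuous, complex-valued, and not a Gaussian polynomial. Then*
$$\operatorname{rk}_0F\cdot\operatorname{rk}_\alpha F\ \ge\ M(\alpha).$$
*If $M(\alpha)<\infty$, some positive integrable $F$ of this kind has ranks $1$ and $M(\alpha)$.*

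**Theorem 2 (Sum bound).** *Let $F$ be as in Theorem 1. Suppose that $M(\alpha)$ is finite and has a prime factor $q$ that is unramified in $\mathbb K$. (Every prime is unramified when $\tau$ is rational.) Then*
$$\operatorname{rk}_0F+\operatorname{rk}_\alpha F\ \ge\ q+1 .$$
*If moreover $M(\alpha)=q$, every pair of positive integers with sum $q+1$ is attained.*

**Remark 1.** Let $\tau_1,\dots,\tau_d$ be the conjugates of $\tau$. The numbers $M\prod\tau_i$ and $M\prod(1-\tau_i)$ are positive integers, so
$$M(\alpha)\ge\max\{\sin^{-2}\alpha,\ \cos^{-2}\alpha,\ 2^d\}.$$
Any nonzero rotation by at most one degree therefore forces $rs>3000$. Also, only finitely many angles have $M(\alpha)$ below a given bound.

**Remark 2.** For a real analytic slice, the obstruction is visible on finite grids. For almost every $(\Delta_x,\Delta_y)$, its sampled matrix has rank at least $\min\{\operatorname{rk}_\alpha F,\,n_1-1,\,n_2-1\}$. See Section 7.5.

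The proofs pass to a discrete problem. A *lattice* in a rational vector space is the integer span of a basis. A *lattice function* is a nonzero function that is supported on one lattice and periodic under another. On $\mathbb K^e\times\mathbb K^e$ we use the two coordinate systems
$$(a,b)\qquad\text{and}\qquad(\xi,\eta)=(\tau a+(1-\tau)b,\ b-a).\tag{1}$$

**Proposition 3.** *Let $F$ be as in Theorem 1, with $r,s<\infty$. Then $M(\alpha)<\infty$. Moreover, for some $e\ge1$, there is a lattice function on $\mathbb K^e\times\mathbb K^e$ with ranks at most $r$ and $s$ in the two systems (1).*

To prove this, we extract a theta function from $F$ without increasing either rank, and take its Fourier coefficients. Theorem 1 then follows by projecting along a chain of lattices, and Theorem 2 by reducing modulo $q$.

**Corollary 1.** *If $n$ of the slices $F_1,\dots,F_p$ are not Gaussian polynomials and $n\ge1$, then*
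$$\gamma(0)\gamma(\alpha)\ge n^2M(\alpha).$$
*If $M(\alpha)<\infty$, a positive kernel attains equality with $n=p$.*

*Proof.* Apply the Cauchy–Schwarz inequality to Theorem 1. For equality, take $g=F(x,y)e^{-t}$ with $F$ extremal. Every $F_l$ is then a nonzero multiple of $F$. ∎

Note that $n=0$ only when every $g(\cdot,\cdot,k\Delta_t)$ is a Gaussian polynomial.

## 4 Construction of extremal kernels

Assume $M=M(\alpha)<\infty$. For a lattice function $c$ on $\mathbb K\times\mathbb K$, put
$$F_c(x,y)=\sum_{a,b}c(a,b)\exp\Big\{-(x-a)^2-(y-b\tan\alpha)^2-\operatorname{Tr}_{\mathbb K/\mathbb Q}\big(\tau a^2+(1-\tau)b^2\big)\Big\}.$$
For rational $\tau$, this is a damped lattice state of the kind used in [21]. The trace form is positive definite by Definition 2, so $F_c$ is continuous, bounded and integrable.

In the rotated coordinates, the exponent equals
$$-(u-\xi/\cos\alpha)^2-(v-\eta\sin\alpha)^2-\operatorname{Tr}_{\mathbb K/\mathbb Q}\big(\xi^2+\tau(1-\tau)\eta^2\big).$$
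Hence the two ranks of $F_c$ are at most those of $c$.

We check that $F_c$ is not a Gaussian polynomial. Write $e^{x^2}F_c(x,y)=\sum_aw_a(y)e^{2ax}$. Infinitely many of the analytic functions $w_a$ are nonzero, so we can fix $y$ at which infinitely many $w_a(y)$ are nonzero. If $F_c$ were a Gaussian polynomial, this function of $x$ would satisfy a nonzero linear differential equation with polynomial coefficients. By Fourier transformation on the imaginary axis, so would the measure $\sum_aw_a(y)\delta_a$. That measure would then be smooth off a finite set, which is false.

Let $\mathcal O$ be the ring of integers of $\mathbb K$, and let $\mathfrak d=\{w\in\mathcal O:\tau w\in\mathcal O\}$ be the denominator ideal of $\tau$. Then $\mathfrak d+\tau\mathfrak d=\mathcal O$, and $|\mathcal O/\mathfrak d|=M$ by Gauss's lemma. Since $b=\xi+\tau\eta$,
$$\{a,b\in\mathcal O,\ b-a\in\mathfrak d\}=\{\xi\in\mathcal O,\ \eta\in\mathfrak d\}.\tag{2}$$

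Take $c(a,b)=\phi(b-a)\mathbf 1_{\mathcal O^2}(a,b)$, where $\phi\ne0$ is a function on $\mathcal O/\mathfrak d$. Expanding first in characters and then in cosets of (2) gives
$$\operatorname{rk}_0F_c\le|\operatorname{supp}\widehat\phi|,\qquad \operatorname{rk}_\alpha F_c\le|\operatorname{supp}\phi|.\tag{3}$$

The choice $\phi\equiv1$ gives a positive kernel with ranks at most $(1,M)$. If $M=q$ is prime, the choice
$$\phi(n)=\prod_{j=1}^{r-1}\big(e^{2\pi in/q}-e^{2\pi ij/q}\big)$$
gives ranks at most $(r,q+1-r)$. The lower bounds turn these into the equalities claimed in Theorems 1 and 2. Through (3), the two theorems also imply the inequalities of [5] and [18].

## 5 Numerical examples

The table lists exact values of the least possible product $rs$.

| Angle $\alpha$ | Minimal polynomial of $\cos^2\alpha$ | Least $rs$ |
|---|---|---|
| $45^\circ$ | $2T-1$ | 2 |
| $\arctan\sqrt2$ | $3T-1$ | 3 |
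| $30^\circ$ | $4T-3$ | 4 |
| $22.5^\circ$ | $8T^2-8T+1$ | 8 |
| $15^\circ$ | $16T^2-16T+1$ | 16 |
| $\arctan(1/10)$ | $101T-100$ | 101 |
| $\arctan\sqrt[3]2$ | has nonreal roots | $\infty$ |
| 1 radian | none | $\infty$ |

At $\arctan(1/10)\approx5.7^\circ$, Theorem 1 alone would allow $r=s=11$. Theorem 2 shows that the least possible value of $\max(r,s)$ is 51.

## 6 Conclusion

Outside the Gaussian polynomials, low multi-rank is a property of the kernel and the grid together. We have found the least product of the ranks on two grids at every angle, and the entire trade-off for prime denominators.

Two questions remain open. We do not know whether the examples (3) give the entire trade-off when $M(\alpha)$ is composite. Our bounds also concern exact rank only, and do not measure the error of a low-rank approximation.

## 7 Appendix

### 7.1 Standard results

We use the following facts over $\mathbb C$.

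**(S1)** A variety with an associative rational law, for which $(a,b)\mapsto(a,ab)$ and $(a,b)\mapsto(ab,b)$ are birational, is birational to an algebraic group with that law [22].

**(S2)** A connected commutative algebraic group is a Zariski locally trivial extension of an abelian variety $B$ by a group $\mathbb G_a^m\times\mathbb G_m^n$. Moreover, $\dim\operatorname{Ext}^1(B,\mathbb G_a)=\dim B$ [16].

**(S3)** The Galois correspondence holds for Picard–Vessiot extensions, both ordinary and partial. If $\psi$ is a surjection from the Galois group to $\mathbb G_a$, some element $f$ of the extension satisfies $\sigma f=f+\psi(\sigma)$ for all $\sigma$ [20, Chapter 1 and Appendix D].

**(S4)** A commutative linear algebraic group is the product of a diagonalizable group and a vector group. If it is connected, it has a fixed point in every nonempty projective variety on which it acts [3].

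**(S5)** For a Hermitian form $H$ on $V$, put $E=\operatorname{Im}H$ and
$$T_w\Psi(z)=e^{-\pi H(z,w)-\pi H(w,w)/2}\,\Psi(z+w).$$
Then $T_wT_{w'}=e^{-\pi iE(w,w')}T_{w+w'}$. A *theta function* for an abelian variety $V/\Lambda$ is a joint eigenfunction of the $T_\lambda$, $\lambda\in\Lambda$, with eigenvalues of modulus one.

Every divisor is the divisor of a meromorphic theta function, for a unique $H$, and $E$ is integral on $\Lambda$. If the divisor is linearly equivalent to all its translates, then $H=0$. If it is effective, then $H\ge0$, and both $H$ and the theta function come from a quotient by an abelian subvariety on which $H$ is positive definite [1, Chapters 2–3].

### 7.2 Proof of Proposition 3

Write $\ell_1,\ell_2,\ell_3,\ell_4$ for $x,y,u,v$. Take minimal representations
$$F=\sum_{j\le r}a_j(x)b_j(y)=\sum_{j\le s}c_j(u)d_j(v),$$
and let $\mathcal V_i$ be the span of the factors in the variable $\ell_i$.

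#### Step 1: The factors are entire

We adapt Fernique's rotation argument [6]. Each $a_j$ is obtained by integrating $F$ against a compactly supported function of $y$ dual to the $b_j$. Hence $a_j\in L^2$, and similarly for the other factors.

The Fourier transform $\widehat F$ has the same two representations, with transformed factors. Thus $\widehat a_j(x)=\int_{-L}^L\widehat F(x,y)\beta_j(y)\,dy$ for some $L$ and $\beta_j\in L^2$, and similarly for the others.

Let $\omega(R)$ be the largest $L^2$ norm of a transformed factor on $\{|\cdot|>R\}$. If $|x|>R$ and $|y|\le L$, then $|u|>R\cos\alpha-L$ and $|v|>R\sin\alpha-L$. This and its three analogues give
$$\omega(R)\le C\,\omega(R\cos\alpha-L)\,\omega(R\sin\alpha-L).$$
For large $L'$, the function $\omega_1(R)=C\omega(R-L')$ therefore satisfies
$$\omega_1(R)\le\omega_1(R\cos\alpha)\,\omega_1(R\sin\alpha).$$

Choose $R_0>0$ with $\omega_1(R_0)\le e^{-1}$, and put $R_1=R_0/\min(\cos\alpha,\sin\alpha)$. The bound $\omega_1(R)\le e^{-R^2/R_1^2}$ holds on $[R_0,R_1]$, and the recursion extends it to all larger $R$. By Fourier inversion, all the factors extend to entire functions.

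#### Step 2: Addition theorems

Let $\mathcal M$ be the field of meromorphic functions on $\mathbb C$. For a subfield $\mathcal B$, write $\mathcal B(\ell)=\{f\circ\ell:f\in\mathcal B\}$. Juxtaposition denotes the compositum. The fields $\mathcal M(x)$ and $\mathcal M(y)$ are linearly disjoint over $\mathbb C$.

Let $\mathcal A\subset\mathcal M$ consist of the functions whose translates generate a finitely generated field over $\mathbb C$. Subextensions of finitely generated extensions are finitely generated, so $\mathcal A$ is a field. Part (b) below is a form of the classical link between addition theorems and algebraic groups, which goes back to Weierstrass and Painlevé.

**Lemma 4.**

(a) *If $f(x+y)\in\mathcal M(x)\mathcal M(y)$, then $f\in\mathcal A$.*

(b) *Let $\mathcal B\subset\mathcal M$ be finitely generated over $\mathbb C$ and translation invariant. Then $\mathcal B(x+y)\subset\mathcal B(x)\mathcal B(y)$. Moreover, $\mathcal B$ is the pullback of the function field of a connected commutative algebraic group $G$ along a holomorphic homomorphism $\mathbb C\to G$ with Zariski dense image.*

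(c) *If $f_i\in\mathcal M$, $f_1'\in\mathcal A$ and $\sum_{i=1}^4f_i(\ell_i)\in\mathcal A(x)\mathcal A(y)$, then $f_1\in\mathcal A$.*

*Proof.* (a) Write $f(x+y)Q=P$, where $P$ and $Q\ne0$ are finite sums of products. Compare the leading Laurent coefficients in $y-y_0$. This puts every $f(\cdot+y_0)$ in the field generated by the finitely many functions of $x$ that occur in $P$ and $Q$.

(b) Fix $f\in\mathcal B$. The field $\mathcal B$ consists of ratios of elements of an increasing sequence of finite-dimensional spaces. One such space, with basis $(e_j)$, represents $f(\cdot+y)$ for uncountably many $y$.

The Wronskian in $x$ of the functions $e_j(x)$ and $f(x+y)e_j(x)$ vanishes for these $y$, hence identically. So $f(x+y)\in\mathcal B(x)\mathcal M(y)$, and by symmetry $f(x+y)\in\mathcal M(x)\mathcal B(y)$. By linear disjointness, these two fields intersect in $\mathcal B(x)\mathcal B(y)$.

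The fields $\mathcal B(x)\mathcal B(x+y)\subset\mathcal B(x)\mathcal B(y)$ have the same compositum with $\mathcal M(x)$, because $y=(x+y)-x$. Linear disjointness makes them equal. Addition therefore defines a commutative law satisfying (S1) on a model of $\mathcal B$. Let $G$ be the resulting group.

The generators of $\mathcal B$ define a holomorphic map to $G$ off a discrete subset of $\mathbb C$. It has dense image and is additive where defined, so it extends to a homomorphism.

(c) Choose $\mathcal B$ as in (b), containing $f_1'$, such that the given sum lies in $\mathcal B(x)\mathcal B(y)$. Take one finite difference along $\ker u$ and one along $\ker v$, and then fix $y$. This gives $\Delta_t\Delta_{t'}f_1\in\mathcal B$ for all $t,t'$, where $\Delta_tf=f(\cdot+t)-f$.

For finite $I\subset\mathbb C$, the field $\mathcal B_I$ generated over $\mathcal B$ by the $\Delta_tf_1$, $t\in I$, is thus translation invariant. By (b), it gives a surjective homomorphism $G_I\to G$. The kernel acts faithfully on $\mathcal B_I$, fixes $\mathcal B$, and commutes with differentiation. It shifts each $\Delta_tf_1$ by a constant, so it is a vector group.

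Hence $G_I$ has the same abelian quotient $B$ and the same toric dimension as $G$. Modulo its torus, $G_I$ is an extension of $B$ by a vector group $U$. The kernel of $U^*\to\operatorname{Ext}^1(B,\mathbb G_a)$ is $\operatorname{Hom}(G_I,\mathbb G_a)$. This has dimension at most one, because $G_I$ has a dense one-parameter subgroup. By (S2), $\dim G_I$ is bounded.

Choose $I$ that maximizes this dimension. For $I'\supset I$, the kernel of $G_{I'}\to G_I$ is a finite subgroup of a vector group, so it is trivial and $\mathcal B_{I'}=\mathcal B_I$. All translates of $f_1$ therefore lie in the field generated by $\mathcal B_I$ and $f_1$. ∎

The field $\mathcal A$ is closed under dilation, and by (b) it is closed under differentiation. Part (b) also gives
$$\mathcal A_2:=\mathcal A(x)\mathcal A(y)=\mathcal A(u)\mathcal A(v).$$

#### Step 3: Reduction to an eigenfunction

Let $\mathsf L_i$ be the monic differential operator of order $\dim\mathcal V_i$ with kernel $\mathcal V_i$. The equations $\mathsf L_1\partial_y^kF=0$, $k<r$, determine the coefficients of $\mathsf L_1$, since their determinant is the product of two nonzero Wronskians. These coefficients therefore lie in $\mathcal M(u)\mathcal M(v)$, and so in $\mathcal A$ by Lemma 4(a). The same holds for every $\mathsf L_i$.

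Thus $\mathcal V_i$ generates a Picard–Vessiot extension $K_i$ of $\mathcal A$, with group $\Gamma_i$. By linear disjointness, $K_1(x)K_2(y)$ and $K_3(u)K_4(v)$ are Picard–Vessiot over $\mathcal A_2$, with groups $\Gamma_1\times\Gamma_2$ and $\Gamma_3\times\Gamma_4$. Both groups preserve the common kernel of the four operators,
$$\mathcal S=(\mathcal V_1\otimes\mathcal V_2)\cap(\mathcal V_3\otimes\mathcal V_4).$$
So $\mathcal S$ generates a common Picard–Vessiot subextension $\mathcal E$, and both products map onto its group $\Gamma\subset GL(\mathcal S)$.

Let $N$ be the projection to $\Gamma_1$ of the kernel of $\Gamma_1\times\Gamma_2\to\Gamma$. If $N$ fixes $f\in K_1$, then $f(x)\in\mathcal E\subset K_3(u)K_4(v)$, so $f\in\mathcal A$ by Lemma 4(a). Hence $N=\Gamma_1$, which means that $\Gamma_2$ alone maps onto $\Gamma$. By symmetry, so does each $\Gamma_i$. Since $\Gamma_1$ and $\Gamma_2$ commute, $\Gamma$ is commutative.

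Suppose that there is a surjection $\psi:\Gamma\to\mathbb G_a$. Choose $f_i\in K_i$ as in (S3), and note that $f_i'\in\mathcal A$. The sums $f_1(x)+f_2(y)$ and $f_3(u)+f_4(v)$ lie in $\mathcal E$ and transform in the same way. Their difference is therefore in $\mathcal A_2$. Lemma 4(c) gives $f_1\in\mathcal A$, which contradicts $\psi\ne0$.

By (S4), $\Gamma$ is diagonalizable. So $F$ is a sum of joint eigenvectors in $\mathcal S$, each with ranks at most $(r,s)$. One of them is not a Gaussian polynomial, and we replace $F$ by it.

Each $\Gamma_i$ acts by scalars on the $i$th factor space of the new $F$. Choose a nonzero $f_i$ in that space. Then $f_i'/f_i\in\mathcal A$, and
$$F=f_1(x)f_2(y)R=f_3(u)f_4(v)R'.\tag{4}$$
Here $R$ is a sum of at most $r$ products from $\mathcal A(x)$ and $\mathcal A(y)$. Likewise, $R'$ is a sum of at most $s$ products from $\mathcal A(u)$ and $\mathcal A(v)$.

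#### Step 4: Divisors

By Lemma 4(b), there are a connected commutative algebraic group $X$ and a dense homomorphism $\iota:\mathbb C^2\to X$ such that the $(f_i'/f_i)(\ell_i)$ and all factors of $R,R'$ are rational functions on $X$.

Let $N_i$ be the Zariski closure of $\iota(\ker\ell_i)$. It is connected, and $N_i+N_j=X$ for $i\ne j$. Write $\mathfrak x$ and $\mathfrak n_i$ for the Lie algebras. Say that a prime divisor has *type $i$* if it is $N_i$-invariant. No prime divisor has two types. A rational function whose pullback depends only on $\ell_i$ is $N_i$-invariant, so its poles have type $i$.

Let $h=R'/R=f_1f_2/(f_3f_4)$, and consider a component of $\operatorname{div}h$. By density, one of the invariant vector fields $\partial_x,\partial_y$ is not tangent to it. The corresponding logarithmic derivative of $h$ has a pole there. This derivative is a linear combination of the $(f_i'/f_i)(\ell_i)$, so the component has a type.

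We may therefore write $\operatorname{div}h=D_1+D_2-D_3-D_4$, with $D_i$ of type $i$. Put
$$D=\operatorname{div}R+D_1+D_2=\operatorname{div}R'+D_3+D_4.\tag{5}$$
A negative component of $D$ would have a type in $\{1,2\}$ and a type in $\{3,4\}$. Hence $D\ge0$.

We next attach functions to divisors. Let $\pi:X\to X/U$ be the abelian quotient. By (S2), any divisor $C$ has the form $\operatorname{div}\rho+\pi^*C'$. Let $\vartheta$ be a theta function of $C'$. Let $\Phi_C$ and $H_C$ be the pullbacks to $\mathfrak x$ of $\rho\vartheta$ and of the Hermitian form of $\vartheta$. Write $\doteq$ for equality up to the exponential of an affine function.

The form $H_C$ is well defined, and $\Phi_C$ is well defined up to $\doteq$. To see this, suppose $C=0$. Then $\rho$ is a unit on the general fibre, so it is a $U$-eigenfunction. Every $\rho(\cdot+w)/\rho$ descends to $X/U$, so $C'$ is equivalent to its translates and its form is zero. The logarithmic derivatives of $\rho\vartheta$ then descend to holomorphic functions on $X/U$, and are constant.

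Both constructions respect sums of divisors. Carrying them out on $X/N_i$, we may take $\Phi_i=\Phi_{D_i}$ invariant under $\mathfrak n_i$, and we have $\mathfrak n_i\subset\ker H_{D_i}$. Now (5) gives
$$H_D(\mathfrak n_1,\mathfrak n_2)=H_D(\mathfrak n_3,\mathfrak n_4)=0,\qquad \Phi_D\doteq\Phi_1\Phi_2R\doteq\Phi_3\Phi_4R'.\tag{6}$$
In particular, the entire function $\Phi=\Phi_D$ has the following property.

> **(R)** The kernel $\Phi(w+w')$ has rank at most $r$ on $\mathfrak n_1\times\mathfrak n_2$, and at most $s$ on $\mathfrak n_3\times\mathfrak n_4$.

Restricted to $\mathbb C^2$, the quotient $\psi_i=f_i/\Phi_i$ depends only on $\ell_i$. By (4) and (6), $\psi_1(x)\psi_2(y)\doteq\psi_3(u)\psi_4(v)$. Applying $\partial_x\partial_y\log$ gives $(\log\psi_3)''(u)=(\log\psi_4)''(v)$, so both sides are constant. Consequently, for some $a\in\mathbb C$,
$$F\doteq e^{-a(x^2+y^2)}\,\Phi_D\circ d\iota.\tag{7}$$

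#### Step 5: Degeneration to a theta function

Write $D=\operatorname{div}\rho+\pi^*C'$. An algebraic group acts locally finitely on the regular functions of an invariant open set. The span of the $U$-translates of $\rho$ thus contains an eigenvector $\rho_1$. The divisor $\operatorname{div}\rho_1+\pi^*C'$ is effective and $U$-invariant, so it is a pullback. We may therefore assume $C'\ge0$.

By (S5), $\vartheta$ and $H_D$ now come from an abelian variety $X/U'=V/\Lambda$ with a positive definite form $H$, where $U'$ is connected. Let $\mathcal R$ be the finite-dimensional span of the $U'$-translates of $\rho$.

If $V=0$, all translates of $\Phi_D$ span a finite-dimensional space, so $\Phi_D$ is an exponential polynomial. By (7), $F$ would be a Gaussian polynomial. Hence $V\ne0$.

Consider the points $[\rho']\in\mathbb P(\mathcal R)$ for which $\rho'\vartheta$ satisfies (R). This set is nonempty, and it is closed because it is defined by vanishing minors. It is $U'$-invariant, because $\mathfrak n_1+\mathfrak n_2=\mathfrak n_3+\mathfrak n_4=\mathfrak x$. By (S4), it contains a fixed point $[\rho_0]$.

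The divisor of $\rho_0\vartheta$ is effective and $U'$-invariant. By the uniqueness in Step 4, $\rho_0\vartheta\doteq\vartheta_0$ for a holomorphic theta function $\vartheta_0$ on $V$ with form $H$.

Let $W_i$ be the image of $\mathfrak n_i$ in $V$. It is the tangent space of an abelian subvariety. By (6), we have orthogonal decompositions
$$V=W_1\oplus W_2=W_3\oplus W_4.$$
The ranks of $\vartheta_0$ in these decompositions are at most $r$ and $s$.

#### Step 6: Arithmetic of the angle

The orthogonal projections $P_i$ onto $W_i$ preserve $V_{\mathbb Q}=\Lambda\otimes\mathbb Q$. The map $A:\mathbb C^2\to V$ induced by $\iota$ sends $\ker\ell_i$ into $W_i$. So it intertwines $P_i$ with the coordinate projection onto $\ker\ell_i$. It follows that
$$Q=1-(P_2-P_4)^2\quad\text{satisfies}\quad QA=\tau A.$$

The operator $Q$ is rational and self-adjoint, has spectrum in $[0,1]$, and commutes with every $P_i$. By density, $A\neq0$. Thus $\tau$ is a root of a rational polynomial with all roots in $[0,1]$. This proves $M(\alpha)<\infty$.

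The minimal polynomial of $\tau$, evaluated at $Q$, kills the image of $A$. Its kernel is the tangent space of an abelian subvariety, so by density it is all of $V$. Hence $V_{\mathbb Q}$ is a $\mathbb K$-vector space, with $\tau$ acting as $Q$.

We have $P_iP_jP_i=QP_i$ for $\{i,j\}=\{2,4\}$, and $P_iP_jP_i=(1-Q)P_i$ for $\{i,j\}=\{1,4\}$. With $W=W_4\cap V_{\mathbb Q}$, the map $(a,b)\mapsto P_2a+P_1b$ therefore identifies $W\times W$ with $V_{\mathbb Q}$. The subspaces $W_1,W_2,W_3,W_4$ become $a=0$, $b=0$, $\xi=0$, $\eta=0$. The form $E$ becomes $E(\tau a,a')+E((1-\tau)b,b')$.

On $W$, the form $E$ is the trace of a $\mathbb K$-bilinear symplectic form. Choose complementary Lagrangians $Y_0,Y_0'\cong\mathbb K^e$ for that form. Then $Y=Y_0\times Y_0$ and $Y'=Y_0'\times Y_0'$ are complementary Lagrangians of $V_{\mathbb Q}$, stable under every $P_i$.

#### Step 7: Fourier coefficients

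Replacing $\vartheta_0$ by $T_w\vartheta_0$ preserves both ranks and multiplies its eigenvalues by an arbitrary unitary character. We may therefore assume $T_\lambda\vartheta_0=\vartheta_0$ for $\lambda\in\Lambda\cap Y$ and for $\lambda\in\Lambda\cap Y'$.

Let $S$ be the complex bilinear extension of $H|_Y$ to $V=Y\otimes\mathbb C$, and put $\Omega(z)=e^{\pi S(z,z)/2}$. Then $T_w\Omega=\Omega$ for $w\in Y$, so $\vartheta_0/\Omega$ is periodic under $\Lambda\cap Y$. For $w\in Y'$, the restriction of $T_w\Omega/\Omega$ to $Y\otimes\mathbb R$ is a nonzero multiple of $e^{-2\pi iE(\cdot,w)}$. Fourier expansion gives
$$\vartheta_0=\sum_{w\in Y'}c(w)\,T_w\Omega,$$
with $c\ne0$ supported on a lattice. Invariance under $\Lambda\cap Y'$ makes $c$ periodic. So $c$ is a lattice function on $Y'=\mathbb K^e\times\mathbb K^e$.

The objects $H$, $S$, $Y$ and $Y'$ all split along $W_1\oplus W_2$. Compute the Fourier coefficients over a period lattice that also splits. Then $c(w_1+w_2)$ is obtained by applying to $\vartheta_0$ the tensor product of a functional depending on $w_1$ and one depending on $w_2$. Hence $c$ has rank at most $r$ in $(a,b)$. In the same way, it has rank at most $s$ in $(\xi,\eta)$. ∎

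### 7.3 Proof of Theorem 1

We may assume $r,s<\infty$. Take $c$ from Proposition 3. We prove the stronger inequality
$$rs\ge M^e.\tag{8}$$

Define lattices $L_j\subset\mathbb K^e\times\mathbb K^e$, $j\in\mathbb Z$, coordinatewise by
$$L_0=\{a,b\in\mathfrak d\},\qquad L_1=\{a,b\in\mathcal O,\ b-a\in\mathfrak d\},\qquad L_{j+2}=\mathfrak d^{-1}L_j.$$
They increase, and $[L_j:L_{j-1}]=M^e$.

By *system $j$* we mean $(a,b)$ for even $j$ and $(\xi,\eta)$ for odd $j$. There are subgroups $A_j,B_j$ of the two axes of system $j$ such that
$$L_j=A_j\oplus B_j,\qquad L_{j-1}+A_j=L_{j-1}+B_j=L_j.\tag{9}$$
For $j=2$ this is immediate. For $j=1$ it follows from (2) and $\mathfrak d+\tau\mathfrak d=\mathcal O$. The other cases follow by multiplying by powers of $\mathfrak d$.

After a dilation, $c^{(0)}=c$ is $L_0$-periodic. Suppose that $c^{(j-1)}$ is a joint eigenfunction of the translations in $L_{j-1}$. Decompose it into $L_j$-eigenfunctions, and let $\nu_j$ be the number of nonzero components. We make two observations.

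- The characters of the components agree on $L_{j-1}$. By (9), they are distinct on $A_j$ and distinct on $B_j$. So, in system $j$, the components have independent row spaces and independent column spaces, and their ranks add.
- Distinct characters are linearly independent, so each component is a linear combination of $\nu_j$ translates of $c^{(j-1)}$. In the other system, its rank is therefore at most $\nu_j$ times that of $c^{(j-1)}$.

Let $c^{(j)}$ be a nonzero component of least rank in system $j$. One rank is divided by at least $\nu_j$, and the other is multiplied by at most $\nu_j$. So the product of the two ranks does not increase.

Let $L$ be a lattice that supports $c$. Then $c^{(j-1)}$ is supported on $L+L_{j-1}$. The increasing chain $L\cap L_j$ stabilizes, so $L\cap L_j\subset L_{j-1}$ for large $j$.

For such $j$, the translates of $c^{(j-1)}$ by representatives of $L_j/L_{j-1}$ have disjoint supports. They are independent, so $\nu_j=M^e$. By the first observation, $c^{(j-1)}$ has rank at least $M^e$ in system $j$. This proves (8), and Section 4 supplies the equality case. ∎

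### 7.4 Proof of Theorem 2

Again take $c$ from Proposition 3. If $q^2$ divides $M^e$, then (8) gives $r+s\ge2q$. Otherwise $e=1$, and exactly one prime $\mathfrak q$ above $q$ divides $\mathfrak d$. It has norm $q$ and exponent one. As $q$ is unramified, $\mathbb K_{\mathfrak q}=\mathbb Q_q$, and $\mathfrak d$ generates $q\mathbb Z_q$.

#### Reduction to characteristic $q$

The idea of changing characteristic comes from the proofs of the prime-order uncertainty principle in [7, 8]. Choose a valuation ring of $\mathbb C$ with residue characteristic $q$. The function $c$ takes finitely many values. Divide it by a value of least valuation and reduce. The result, still called $c$, is nonzero. Its ranks are at most $(r,s)$, since vanishing minors still vanish.

Extend $c$ to a locally constant, compactly supported function on the square of the finite adeles of $\mathbb K$ [19]. By density, its ranks are unchanged. The group $\mathbb K_{\mathfrak q}^2=\mathbb Q_q^2$ now acts by translations. Let $\widehat L_j$ be the closure of $L_j$ in this group. These lattices satisfy (9) and $\widehat L_{j-2}=q\widehat L_j$.

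Let $d_j$ be the largest number of finite differences along $\widehat L_j$ that can be applied to $c$ with a nonzero result. It is finite, because the augmentation ideal of a finite $q$-group is nilpotent in characteristic $q$ [9].

The sequence $d_j$ is nondecreasing, and it is zero for very negative $j$. For large $j$, there is $w\in\widehat L_j$ such that the translates of $c$ by $0,w,\dots,(q-1)w$ have disjoint supports. So $d_j\ge q-1$ for large $j$.

#### Counting degrees

Fix $j$ with $d_{j-1}<q$. By (9), $\widehat L_j$ has a basis $w_1,w_2$ on the axes of system $j$, with $w_1-w_2\in\widehat L_{j-1}$. Let $\mathsf X,\mathsf Y$ be the difference operators along $w_1,w_2$. Each acts on one coordinate, and $(\mathsf X-\mathsf Y)^{d_{j-1}+1}c=0$. Put
$$c_m=\mathsf X^m\mathsf Y^{d_j-m}c,\qquad0\le m\le d_j.$$

This sequence is not identically zero, and its differences of order $d_{j-1}+1$ vanish. By Newton's formula, it is a nonzero polynomial in $m\bmod q$ of degree at most $d_{j-1}$. So $c_m$ vanishes on at most $d_{j-1}$ residue classes.

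Suppose $c_m\ne0$. Since $\mathsf Xc_m=0$, fixing the second coordinate in $\mathsf Y^{d_j-m}c$ gives an element $f$ of the first factor space with $\mathsf X^mf\ne0=\mathsf X^{m+1}f$. Call $m$ the *degree* of $f$. Elements of distinct degrees are linearly independent. By symmetry, we have proved the following.

> **(D)** In system $j$, each factor space contains elements of all degrees $0,\dots,d_j$, except possibly those in $d_{j-1}$ residue classes modulo $q$.

#### The inequality

Choose $j$ with $d_{j-1}<q-1\le d_j$. By symmetry of the claim, we may call the rank bound in system $j$ by the name $r$. Put $h=q-d_{j-1}\ge2$ and $\delta=d_{j-2}$. Statement (D) at $j-1$ gives
$$s\ge d_{j-1}+1-\delta.$$

Statement (D) at $j$ gives at least $h$ degrees below $q$ in each factor space. We deduce that $r\ge h+\delta$.

- If $\delta=0$, this is immediate.
- If $\delta=1$, note that the differences along $qw_1$ and $qw_2$ are $\mathsf X^q$ and $\mathsf Y^q$. One of them does not kill $c$. So one factor space has a further element, of degree at least $q$.
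- If $\delta\ge2$, the same observation gives $d_j\ge q\delta$. Then (D) yields $r\ge h\delta\ge h+\delta$.

Adding the two bounds gives $r+s\ge q+1$. Section 4 supplies the equality cases. ∎

### 7.5 Proof of Remark 2

Let $n$ be the stated minimum, and write $F=\sum C_{kl}u^kv^l$ near zero. By analytic continuation of minors, the matrix $C$ has rank $\operatorname{rk}_\alpha F$. For a small mesh, the Cauchy–Binet formula gives, in the coordinates $(u,v)$,
$$\det\big[F(i\Delta_x,j\Delta_y)\big]_{i,j=1}^n=\sum_{I,J}\kappa_I\kappa_J\det(C_{I,J})\,\Delta_x^{\Sigma I}\Delta_y^{\Sigma J}.$$
Here $I,J$ run over sets of $n$ exponents, $\Sigma I$ is the sum of the elements of $I$, and $\kappa_I>0$ is a generalized Vandermonde determinant.

The greedy choice of $n$ independent rows of $C$ is the unique independent set that minimizes $\Sigma I$. For these rows, the greedy choice of columns uniquely minimizes $\Sigma J$. The corresponding monomial therefore has a nonzero coefficient. The determinant is thus a nonzero analytic function of the mesh, and it vanishes only on a null set. ∎
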